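# Unbalanced Expander Based Linear Data Gathering With Order-Optimal Load on Every Link of a Routing Tree

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In expander based compressive data gathering, each measurement is carried by its own walk, so the traffic leaving even a small group of sensors grows with the size $N$ of the whole network. We remove this dependence. For $0<\varepsilon<1/2$ and $N>23k/\varepsilon$, we construct a left-regular $(k,\varepsilon)$ unbalanced expander with $M=O(\varepsilon^{-2}k\log(N/k))$ measurements. They can be computed on any routing tree so that a node with $s$ sensors in its subtree sends at most $s$ numbers, and only $O(\varepsilon^{-2}k\log(es/k))$ when $s\ge k$. For fixed $\varepsilon$, this is order-optimal on every link among linear protocols on that tree that allow $\ell_1/\ell_1$ recovery. If the cluster heads form a connected unit disk graph, a suitable tree brings the number of point-to-point transmissions within a factor $O(\log\log(N/k))$ of the best such protocol with arbitrary routing. For $N_c$ evenly spread clusters of comparable size, $k\ge2$ and large $N/k$, we also find the order of the least walk length that yields a nearly regular expander with $O(k\log(N/k))$ rows. Our matrix attains it, and the length $O(N_c/(kq))$ stated by Li, Tao and Mao cannot hold for all sampling probabilities $q$.

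**INDEX TERMS** Compressive sensing, data gathering, unbalanced expander graph, sparse binary matrix, routing tree.

## I. INTRODUCTION

Radio transmissions use much of the energy of a wireless sensor network (WSN). Compressive sensing based data gathering (CS-DG) saves transmissions by delivering $M\ll N$ linear measurements to the sink in place of $N$ readings. The sensing matrix determines both the reconstruction accuracy and the traffic on each link.

With a dense matrix, the scheme of Luo *et al.* [2] sends $M$ numbers over every link of a routing tree. Hybrid CS [3] forwards raw data while that is cheaper, so a node with $s$ sensors in its subtree sends $\min\{s,M\}$ numbers. Xie and Jia [4] adapted hybrid CS to clusters. The hierarchical scheme of Xu *et al.* [5] is closest to our aim, since its number of measurements depends on the cluster size. However, it reconstructs the data at each level before compressing again, so it is not linear.

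Sparse matrices allow a separate route for each row [6], and Berinde *et al.* [7] showed that unbalanced expanders support recovery by linear programming. Xu, Mallada and Tang [8] obtained expanders from random walks, with a number of rows that grows with the mixing time. Zheng *et al.* [9] studied such walks on random geometric graphs.

For $N_c$ clusters, Li, Tao and Mao [1] let each walk sample the sensors of a visited cluster with probability $q$. A spatio-temporal version appears in [10]. The main theorem of [1] states that $M=O(k\log(N/k))$ walks of length $t=O(N_c/(kq))$ give a $(k,\varepsilon)$ expander when $N_c>k$ and the cluster heads form a random geometric graph.

We obtain an expander with the same order of $M$ on every connected network, and lower the traffic by letting measurements share partial sums. Our contributions are the following.

1) We construct an expander in which any $s\ge k$ consecutive columns have rank $O(k\log(es/k))$, for fixed $\varepsilon$. Among stable linear protocols on a given tree, it has order-optimal load on all links at once.
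2) For fixed $\varepsilon$, every connected unit disk graph and arbitrary cluster sizes, its total load on a suitable tree is within a factor $O(\log\log(N/k))$ of that of any stable linear protocol.
3) On regular deployments, we determine the order of the walk length needed for a nearly regular expander with $O(k\log(N/k))$ rows. This corrects the walk length in [1].

Building expanding maps in layers is an established idea [11], [12]. Our construction has about $\log\log(N/k)$ layers, and the usual composition bound adds up their expansion losses. The new step is a proof that these losses do not accumulate.

### A. OUTLINE OF THE PAPER

Section II recalls the background. Section III presents the algorithm and the main theorem. Section IV compares its cost with lower bounds and earlier algorithms, and Section V concludes. Proofs are in the Appendices.

### B. NOTATION

Vectors and matrices are in boldface, and $\ln^+z=\max\{0,\ln z\}$. Put
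$$\varphi(s)=\begin{cases}s,&0\le s\le k,\\ k\ln(es/k),&s\ge k.\end{cases}\tag{1}$$
This function is increasing and concave. Table 1 lists the other main symbols.

**TABLE 1.** Main notation.

| Notation | Meaning | Notation | Meaning |
|---|---|---|---|
| $N$, $N_c$ | Numbers of sensors and clusters | $N(S)$ | Rows that are nonzero on the columns $S$ |
| $M$ | Number of measurements | $E(S)$ | Nonzero entries in the columns $S$ |
| $k$, $L$ | Sparsity, and $\ln(N/k)$ | $\tau$ | Left degree |
| $n(U)$ | Number of sensors in the clusters $U$ | $s_e$ | Number of sensors below tree link $e$ |

## II. PRELIMINARIES

### A. CS BASICS

Let $\sigma_k(\boldsymbol x)$ be the $\ell_1$ distance from $\boldsymbol x$ to the $k$-sparse vectors. As in the theorems of [1], sparsity refers to the sensor coordinates. A matrix $\boldsymbol\Phi$ is *stable* if some decoder maps $\boldsymbol{\Phi x}$ to $\hat{\boldsymbol x}$ with
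$$\|\boldsymbol x-\hat{\boldsymbol x}\|_1\le C_0\,\sigma_k(\boldsymbol x)\quad\text{for all }\boldsymbol x.\tag{2}$$

A stable matrix with $s\ge k$ columns has at least $c_0k\ln(es/k)$ rows, where $c_0\in(0,1]$ depends only on $C_0$ [13]. Stability survives the deletion of columns and of linearly dependent rows. It also forces any $k$ columns to be independent. Hence
$$\operatorname{rank}\boldsymbol\Phi_S\ge c_0\,\varphi(|S|)\quad\text{for every set }S\text{ of columns}.\tag{3}$$

### B. EXPANDER GRAPH

*Definition (Unbalanced expander):* A binary matrix with $\tau\ge1$ ones in each column is the adjacency matrix of a $(k,\varepsilon)$ unbalanced expander if $|N(S)|\ge(1-\varepsilon)\tau|S|$ whenever $|S|\le k$.

*Theorem 1 ([7]):* For a $(2k,\varepsilon)$ unbalanced expander with $\varepsilon<1/6$, $\ell_1$ minimization satisfies (2) with $C_0=2(1-2\varepsilon)/(1-6\varepsilon)$.

Replacing $k$ by $2k$ at most doubles $\varphi$, so it does not change the order of the loads below.

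## III. DESIGN

### A. NETWORK MODEL

The cluster heads (CHs) form a connected graph $G$, and one of them is the sink. Clusters are nonempty and may have any sizes. As in Case 1 of [1], each CH first receives the readings of its cluster. We count the transmissions that follow.

A *transmission* carries one real number from a CH to one neighbor. In a *linear protocol*, the schedule is fixed, and each number is a fixed linear combination of the sender's readings and previously received numbers. The protocol is stable if the matrix delivered to the sink is stable. Such a protocol also works when only $\boldsymbol x-\boldsymbol x_0$ is compressible, for a reference $\boldsymbol x_0$ known to the sink alone.

### B. CS-DG WITH RANDOM PERMUTATIONS AND SHARED SUMS

Fix a routing tree rooted at the sink. Number the sensors $0,\dots,N-1$ in depth-first order, so that each subtree holds an interval. For $j\ge0$, set
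$$R=\lceil22/\varepsilon\rceil,\qquad K=kR,\qquad b_j=kR^{2^j},\qquad D_j=2^j\lceil60\varepsilon^{-1}\ln R\rceil.\tag{4}$$
The *level-$j$ blocks* are the intervals $[cb_j,(c+1)b_j)$ for integers $c\ge0$. For $j\ge1$, each is a union of level-$(j-1)$ blocks, called its children. Let $J$ be the least level with $b_J\ge N$.

The *level-$j$ sketch* of $\boldsymbol z\in\mathbb R^{b_j}$ consists of the vectors $\mathbf B_{j,i}\boldsymbol z\in\mathbb R^K$, $1\le i\le D_j$. Every $\mathbf B_{0,i}$ is the identity. For $j\ge1$, let $\boldsymbol z_c$ be the part of $\boldsymbol z$ in the $c$-th child, and put
$$\mathbf B_{j,i}\boldsymbol z=\sum_c\mathbf P_{j,i,c}\,\mathbf B_{j-1,\lceil i/2\rceil}\boldsymbol z_c.\tag{5}$$
The $\mathbf P_{j,i,c}$ are independent uniform $K\times K$ permutation matrices. They are drawn once and shared by all level-$j$ blocks. Thus a sketch moves up one level by being copied twice, permuted, and added to its siblings.

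**Algorithm 1** CS-DG with random permutations and shared sums

Each node of the tree acts after its children. Suppose its subtree holds $s$ sensors.

1. List the node's own readings and all readings and sketches received.
2. Let $j$ be the least level with $b_j\ge s$. The interval of the subtree meets at most two level-$j$ blocks.
3. Use (5) to compute the sketches of these blocks from the list, treating readings outside the subtree as zero.
4. Send either the list or these sketches to the parent, whichever is shorter. The sink outputs the sketch of the first level-$J$ block.

Step 3 is possible by linearity, because every listed sketch has level at most $j$ and the listed items account for each sensor of the subtree exactly once.

### C. THE CONSTRUCTED SPARSE BINARY MATRIX

Stack the matrices $\mathbf B_{j,i}$ into $\mathbf B_j$. Its first rows are
$$\mathbf B_j=\begin{bmatrix}\mathbf P_{j,1,0}\mathbf B_{j-1,1}&\mathbf P_{j,1,1}\mathbf B_{j-1,1}&\cdots\\ \mathbf P_{j,2,0}\mathbf B_{j-1,1}&\mathbf P_{j,2,1}\mathbf B_{j-1,1}&\cdots\\ \mathbf P_{j,3,0}\mathbf B_{j-1,2}&\mathbf P_{j,3,1}\mathbf B_{j-1,2}&\cdots\\ \vdots&\vdots&\end{bmatrix}.$$
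The sink obtains $\mathbf B\boldsymbol x$, where $\mathbf B$ consists of the first $N$ columns of $\mathbf B_J$.

By induction, $\mathbf B_{j,i}$ restricts to a permutation matrix on every level-0 block. So $\mathbf B$ is binary, with $M=KD_J$ rows and exactly $\tau=D_J$ ones per column. Each measurement samples one sensor from each complete level-0 block, and at most $\lceil N/K\rceil$ sensors in all.

### D. CONNECTION BETWEEN UNBALANCED EXPANDER AND LINK LOAD

*Theorem 2:* Let $k\ge1$, $0<\varepsilon<1/2$ and $N>23k/\varepsilon$. With probability at least $1-\varepsilon^2/(200k)$, $\mathbf B$ is the adjacency matrix of a $(k,\varepsilon)$ unbalanced expander, with
$$\tau=O(\varepsilon^{-1}\log(N/k)),\qquad M=O(\varepsilon^{-2}k\log(N/k)).$$
On every routing tree, a node with $s$ sensors in its subtree sends at most
$$\min\{s,\ C\varepsilon^{-2}\varphi(s)\}\tag{6}$$
numbers in Algorithm 1. Any $s$ consecutive columns of $\mathbf B$ have rank at most (6). All constants are absolute.

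The proof, in Appendix A, describes a set $S$ by the gaps between its consecutive elements. It bounds the loss in each block by the length of this description. On average, each gap is then charged only $O(\varepsilon)$ over all levels together.

## IV. ANALYTICAL RESULTS

### A. METRICS

We compare Algorithm 1 with stable linear protocols and with walks. A system of walks on $G$ *collects* a binary matrix if its $m$-th walk visits the CH of every sensor in row $m$. This covers every routing and sampling rule. As in [1], a walk of length $t$ makes $t-1$ hops.

Fix $A\ge1$. A binary matrix with $N$ columns and column degrees between $\tau_{\min}\ge1$ and $\tau_{\max}$ is *admissible* if
$$M\le AkL,\qquad\tau_{\max}\le A\tau_{\min},\qquad|N(S)|>|E(S)|/2\ \text{ for }1\le|S|\le k.$$
The recovery theorem used in [1] also needs a bounded degree ratio. The expander of Theorem 2 is admissible when $A$ is large enough.

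In this section the hypotheses of Theorem 2 hold, $k\ge2$, and constants may depend on $\varepsilon$, $A$ and $C_0$.

### B. ARBITRARY DEPLOYMENTS

Call $\beta\ge2$ a *padding parameter* of $G$ if, for every $\Delta>0$, there is a random partition of the CHs into parts of hop diameter at most $\Delta$ such that each ball of radius $\Delta/\beta$ lies in one part with probability at least $1/2$. Distances are measured in $G$.

One may take $\beta=O(1)$ for planar graphs [14], [15] and $\beta=O(\log N_c)$ for all graphs [16]. Every unit disk graph has a planar spanning subgraph with bounded hop stretch [17]. Hence $\beta=O(1)$ for every connected placement of CHs in the plane with a common transmission range.

*Theorem 3:*

(a) A stable linear protocol confined to a spanning tree makes at least $c_0\varphi(s_e)$ transmissions on each link $e$. Thus (6) is order-optimal on every link.

If $G$ has padding parameter $\beta$, it has a spanning tree with the following two properties.

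(b) Algorithm 1 makes at most $O(\beta\log\log(N/k))$ times as many transmissions as any stable linear protocol on $G$.

(c) $\mathbf B$ is collected by walks on this tree that end at the sink. Their total hop count is at most $O(\beta)$ times that of any walks on $G$ that end at the sink and collect an admissible matrix.

### C. REGULAR DEPLOYMENTS

Cut the unit square into $w\times w$ cells, where $w\ge2$ is a power of two, and put $n=N/N_c$. A deployment is *regular* if:

- CHs in the same or side-adjacent cells are linked, and no link is longer than $5/w$;
- each cell has between $N_c/(2w^2)$ and $2N_c/w^2$ CHs;
- each cluster has between $n/2$ and $2n$ sensors.

The random geometric graph of [1] has range $r_c=\sqrt{c\ln N_c/(\pi N_c)}$. Choose $w$ with $\sqrt5\le wr_c<2\sqrt5$. For a large constant $c$, the Chernoff bound gives the first two conditions with high probability. Reducing $c$ only removes links, so the lower bound in part (a) below persists for smaller $c$.

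*Theorem 4:* Let the deployment be regular, let $N/k$ exceed a sufficiently large constant, and put
$$t^*=\min\left\{N_c,\ \frac Nk+w\sqrt{\frac Nk}\right\}.$$

(a) $\mathbf B$ is collected by walks of length $O(t^*)$. Walks that collect any admissible matrix have total length $\Omega(kLt^*)$, and one of them has length $\Omega(t^*)$.

(b) Suppose $M$ simple random walks of length $t$, whose starting distributions average to the uniform one, collect an admissible matrix with probability at least $1/2$. Then $t=\Omega(w^2)$, whatever the sampling rule.

(c) On a quadtree whose edges are routed along paths of $G$, Algorithm 1 makes $O\big(kt^*(1+\ln^+(n/k))\big)$ transmissions.

### D. COMPARISON WITH DIFFERENT ALGORITHMS

In the setting of Theorem 4, whenever the algorithm of [1] produces an admissible matrix, our walks are no longer up to a constant. If $n\le k$, sharing sums saves a further factor of order $\log(N/k)$.

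Table 2 takes $n=1$, $k=\lfloor\sqrt N\rfloor$ and $w=\Theta(\sqrt{N/\log N})$. For constant $q$, the length stated in [1] is $O(\sqrt N)$, and no walks that short collect an admissible matrix. The discrepancy arises in [1, (21), (22)], where the visits of one walk to different CHs are treated as independent.

**TABLE 2.** Cost of gathering an admissible matrix in this example.

| Method | Walk length | Transmissions |
|---|---|---|
| Algorithm of [1], any $q$ | $\Omega(N/\log N)$ | $\Omega(N^{3/2})$ |
| Best walks, attained by $\mathbf B$ | $\Theta(N^{3/4}/\sqrt{\log N})$ | $\Theta(N^{5/4}\sqrt{\log N})$ |
| Algorithm 1 | not applicable | $O(N^{5/4}/\sqrt{\log N})$ |

The load (6) never exceeds the hybrid CS load $\min\{s,M\}$ of [3] by more than a constant factor. On a regular deployment with $n=\Theta(kL)$, hybrid CS makes $\Omega(N_ckL)$ transmissions, while Algorithm 1 makes $O(N_ck\log L)$.

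## V. CONCLUSION

For fixed $\varepsilon$, one expander with $O(k\log(N/k))$ rows meets the rank bound (3), up to a constant, on every interval of columns. It therefore gives order-optimal stable linear gathering on every link of any routing tree. We leave open whether the factor $\log\log(N/k)$ in Theorem 3(b) can be removed by another protocol. Our results do not cover sparsity in a general transform basis.

## APPENDIX A: PROOF OF THEOREM 2

Put $L_j=\ln(b_j/k)=2^j\ln R$. The ratio $\rho=L_j/D_j$ does not depend on $j$, and
$$\varepsilon/61\le\rho\le\varepsilon/60,\qquad1/D_j\le\rho2^{-j}.\tag{7}$$

We first check the sizes. If $s\le K$, the list in Algorithm 1 has length at most $s\le R\varphi(s)$. If $s>K$, the least level with $b_j\ge s$ satisfies $L_j=2L_{j-1}<2\ln(s/k)$. Then $D_j\le122\varepsilon^{-1}\ln(s/k)$, and two sketches contain $2KD_j=O(\varepsilon^{-2}\varphi(s))$ numbers. By induction, no message is longer than $s$. This proves (6).

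The rank bound follows because these two sketches determine $\mathbf B\boldsymbol x$ when $\boldsymbol x$ is supported on the interval. Taking $s=N$ bounds $\tau$ and $M$.

We turn to expansion. Identify each level-$j$ block with $[0,b_j)$ by translation. For a subset $S$ of it, let $N_j(S)$ be its neighborhood in $\mathbf B_j$, and let $S_c$ be its part in child $c$. Define
$$Z_j(S)=2\sum_c|N_{j-1}(S_c)|-|N_j(S)|.$$
Call a block *split* if $S$ meets at least two of its children. Permutations are injective, so $Z_j$ vanishes on blocks that are not split. Since $D_j=2D_{j-1}$ and level 0 has no loss, every $S\subset[0,N)$ satisfies
$$|S|-\frac{|N(S)|}{\tau}=\sum_{j=1}^J\ \sum_{U}\frac{Z_j(S\cap U)}{D_j}.\tag{8}$$
Here and below, $U$ runs over the split blocks of level $j$.

For $S=\{v_1<\dots<v_s\}$ with $2\le s\le k$, put $s_c=|S_c|$ and
$$\theta(s)=1+\frac12\ln\frac ks,\qquad H_j(S)=2\ln b_j+2\sum_{m=2}^s\ln\big(2(v_m-v_{m-1})\big).$$

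*Lemma 1:* Fix $j\ge1$ and the permutations of all lower levels. With probability at least $1-1/b_j$, every $S\subset[0,b_j)$ with $2\le s\le k$ satisfies
$$\frac{Z_j(S)}{D_j}\le\frac{H_j(S)}{\theta(s)D_j}+\frac{4e\sqrt k}{K}\Big(s^{3/2}-\sum_cs_c^{3/2}\Big).\tag{9}$$

*Proof:* Fix $S$, and write $\theta=\theta(s)\ge1$ and $s_*=\max_cs_c$. For each $i$, the columns $S_c$ occupy at most $s_c$ rows of $\mathbf B_{j-1,\lceil i/2\rceil}$. Reveal the images of these rows under $\mathbf P_{j,i,c}$ one at a time, child by child, starting with a child of size $s_*$.

Then $Z_j(S)$ counts, over all $i$, the images that coincide with an image from an earlier child. At most $D_j(s-s_*)$ images can do so. Each does so with conditional probability at most $s/(K-s)\le2s/K$. Therefore $\mathbb E\,e^{\theta Z_j(S)}\le e^\mu$, where
$$\mu=\frac{2s}Ke^\theta D_j(s-s_*)=\frac{2eD_j\sqrt k}K\,\sqrt s\,(s-s_*).$$
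By Markov's inequality, $Z_j(S)\le H_j(S)/\theta+\mu$ except with probability at most $e^{-H_j(S)}$. This implies (9), because
$$s^{3/2}-\sum_cs_c^{3/2}\ge s(\sqrt s-\sqrt{s_*})\ge\tfrac12\sqrt s\,(s-s_*).$$

A set is determined by its first element and its gaps. Since $\sum_{\gamma\ge1}(2\gamma)^{-2}<1/2$,
$$\sum_Se^{-H_j(S)}\le b_j\cdot b_j^{-2}\sum_{s\ge2}2^{-(s-1)}=1/b_j.$$
A union bound finishes the proof. ∎

*Lemma 2:* Every $S\subset[0,N)$ with $|S|\le k$ satisfies
$$\sum_{j=1}^J\ \sum_U\frac{H_j(S\cap U)}{\theta(|S\cap U|)\,D_j}\le28\rho|S|.\tag{10}$$

*Proof:* First consider the terms $2\ln b_j$. If a split block holds $s\ge2$ elements, then
$$\ln b_j=L_j+2\theta(s)-2+\ln s\le\theta(s)(L_j+s).$$
By (7), its term is at most $2\rho(1+2^{-j}s)$. There are at most $|S|$ split blocks, since each merges at least two occupied blocks of the level below. At each level, the values of $s$ sum to at most $|S|$. So these terms contribute at most $4\rho|S|$.

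Blocks are intervals, so every remaining term belongs to a gap between consecutive elements of $S$. Fix a gap of length $\gamma$. Let $\lambda$ be the first level $j\ge1$ at which its ends share a block. For $\lambda\le j\le J$, let that block hold $s_j$ elements of $S$, and put
$$\theta_j=\theta(s_j),\qquad\eta_j=\gamma s_j/b_j.$$
Set $\eta_j=0$ for $j<\lambda$. The gaps inside a level-$j$ block have total length at most $b_j$, so
$$\sum_{\text{gaps}}\eta_j\le|S|\quad\text{for each }j.\tag{11}$$
Using $\ln\eta\le\eta-1$, for every $a\in[\lambda,J]$ we have
$$\ln(2\gamma)=\ln2+\ln(b_a/s_a)+\ln\eta_a\le L_a+2\theta_a+\eta_a.\tag{12}$$

Let $a$ be the first level in $[\lambda,J]$ with $\theta_a\le2^{a/2}$, or $a=J+1$ if there is none. For $\lambda\le j<a$, apply (12) at level $j$ and use $\theta_j>2^{j/2}$:
$$\frac{\ln(2\gamma)}{\theta_jD_j}\le\rho\big(2^{-j/2}+2^{1-j}+2^{-j}\eta_j\big).$$
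If $a\le J$, bound all the remaining terms by (12) at the single level $a$:
$$\sum_{j=a}^J\frac{\ln(2\gamma)}{\theta_jD_j}\le\frac{2(L_a+2\theta_a+\eta_a)}{D_a}\le\rho\big(2+4\cdot2^{-a/2}+2^{1-a}\eta_a\big).$$
Since $\sum_{j\ge1}(2^{-j/2}+2^{1-j})+2+2\sqrt2<10$, adding these bounds gives
$$\sum_{j=\lambda}^J\frac{\ln(2\gamma)}{\theta_jD_j}\le\rho\Big(10+2\sum_{j=1}^J2^{-j}\eta_j\Big).$$
By (11), the sum over all gaps is at most $12\rho|S|$. With the factor 2 in $H_j$, the gaps contribute at most $24\rho|S|$ to (10). ∎

The conclusion of Lemma 1 holds at all levels except with probability at most
$$\sum_{j\ge1}\frac1{b_j}\le\frac2{kR^2}\le\frac{\varepsilon^2}{200k}.$$
Assume that it holds, and substitute (9) into (8) for a set with $|S|\le k$. The differences $s^{3/2}-\sum_cs_c^{3/2}$ vanish on blocks that are not split, so they telescope to at most $|S|^{3/2}\le\sqrt k\,|S|$. By Lemma 2,
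$$|S|-\frac{|N(S)|}\tau\le\Big(28\rho+\frac{4e}R\Big)|S|\le\Big(\frac{28}{60}+\frac{4e}{22}\Big)\varepsilon|S|\le\varepsilon|S|.$$
This proves Theorem 2. ∎

## APPENDIX B: PROOF OF THEOREM 3

The next lemma uses the counting argument for dispersers in [18].

*Lemma 3:* For $k\ge2$, an admissible matrix has $\tau_{\min}=\Omega(L)$.

*Proof:* Choose $\delta\in(0,1]$ with $\delta\ln(3eA/\delta)\le1/2$, and suppose $\tau_{\max}\le\delta L$. Some degree $d\le\delta L$ is shared by $m\ge N/L\ge k$ columns. Put $u=\lfloor kd/2\rfloor$. Then $u\ge\max\{d,kd/3\}$, and expansion gives $u<M$.

Also by expansion, any $u$ rows contain the supports of fewer than $k$ of these columns. A uniform set of $u$ rows contains a given support with probability $\binom ud/\binom Md\ge(kd/(3eM))^d$. The function $(3eAL/d)^d$ increases for $d\le3AL$, so
$$e^L/L\le m/k\le(3eAL/d)^d\le(3eA/\delta)^{\delta L}\le e^{L/2}.$$
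This contradicts $e^{L/2}>L$. Hence $\tau_{\min}>\delta L/A$. ∎

For link weights $x_e\ge0$, let $x(\partial U)$ be the total weight of the links leaving $U$, and let $X=\sum_ex_e$. The next lemma combines padded partitions with the ball-contraction method for connected facility location [19].

*Lemma 4:* Let $\kappa>0$. Suppose $x(\partial U)\ge\min\{n(U),\kappa\}$ for every set $U$ of CHs avoiding the sink. Then some spanning tree satisfies $\sum_e\min\{s_e,\kappa\}\le100\beta X$.

*Proof:* Let $d(\cdot,\cdot)$ be hop distance. Let $r(v)$ be the least radius at which the closed ball about $v$ contains the sink or at least $\kappa$ sensors. Then $|r(u)-r(v)|\le d(u,v)$.

For each integer $j$, put $V_j=\{v:2^j<r(v)\le2^{j+1}\}$. Given a partition of diameter at most $2^j$, let $W_j$ consist of the $v\in V_j$ whose balls of radius $2^j/\beta$ lie in one part. By averaging, choose the partition so that $n(W_j)\ge n(V_j)/2$.

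A part $Q$ meeting $W_j$ avoids the sink and holds fewer than $\kappa$ sensors. For $0\le z\le2^j/\beta$, the $z$-neighborhood of $W_j\cap Q$ lies in $Q$, so its boundary has weight at least $n(W_j\cap Q)$. Integrate over $z$, and sum over $Q$ and $j$.

For fixed $j$ and $Q$, a link is on this boundary for a set of $z$ of measure at most 1. Its inner end $u$ determines $Q$ and satisfies $2^{j-1}<r(u)<2^{j+2}$, which allows at most three values of $j$. Each link therefore contributes at most $6x_e$. Thus $\sum_j2^jn(V_j)/(2\beta)\le6X$, and
$$\sum_vn(\{v\})\,r(v)\le24\beta X.\tag{13}$$

Next scan the CHs in nondecreasing order of $r$, starting with the sink. Keep $v$ unless an already kept CH is within distance $4r(v)$. Distinct kept CHs satisfy $d(u,v)>2(r(u)+r(v))$, so their balls of radius $r(\cdot)$ are disjoint. Contract each of these balls to a terminal.

Every cut separating terminals has weight at least $\kappa$. If link weights give every such cut weight at least 1, some Steiner tree has at most twice their sum in links [20]. Applying this to $x/\kappa$ and traversing the tree gives a walk through all terminals with at most $4X/\kappa$ links.

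A piece of this walk between consecutive distinct terminals $u,v$ has at least $d(u,v)-r(u)-r(v)\ge d(u,v)/2$ links. So the kept CHs lie on a tree in $G$ with at most $8X/\kappa$ links. Attach all other CHs to it by a shortest-path forest. By (13), the resulting cost is at most $8X+96\beta X\le100\beta X$. ∎

Let $x_e$ count the transmissions of a stable linear protocol on link $e$. Take a set $U$ of CHs avoiding the sink, and set all readings outside $U$ to zero. The output is then a linear function of the numbers leaving $U$. By (3),
$$x(\partial U)\ge c_0\,\varphi(n(U)).\tag{14}$$
Taking $U$ to be a subtree proves (a).

Goel and Post [21] construct one tree that minimizes $\sum_ef(s_e)$ up to an absolute constant, simultaneously for all concave nondecreasing $f$ with $f(0)=0$. We use this tree for (b) and (c).

For $0\le j\le\lceil\log_2(1+L)\rceil$, put $\kappa_j=ke^{2^j-1}$ and $f_j(s)=2^jk\min\{1,s/\kappa_j\}$. Since $\varphi(\kappa_j)=2^jk$, concavity gives $f_j\le\varphi$. Moreover, $\varphi=f_0$ on $[0,k]$ and $\varphi\le2f_j$ on $[\kappa_j,\kappa_{j+1}]$. Hence $\varphi\le2\sum_jf_j$ on $[0,N]$.

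By (14), Lemma 4 applies with threshold $\kappa_j$ to the weights $\kappa_jx/(c_02^jk)$. Our tree therefore has $\sum_ef_j(s_e)=O(\beta X)$. Summing over $j$ and using (6) proves (b).

For (c), let $x_e$ count traversals by the competing walks. By expansion, at least $\tau_{\min}\min\{n(U),k\}/2$ of them visit $U$, and these must leave $U$ to reach the sink. By Lemmas 3 and 4, our tree satisfies $L\sum_e\min\{s_e,k\}=O(\beta X)$.

Collect each row of $\mathbf B$ by traversing the subtree spanned by its CHs and the sink. Link $e$ is crossed at most $2\min\{\tau s_e,M\}=O(L\min\{s_e,k\})$ times. This proves (c). ∎

## APPENDIX C: PROOF OF THEOREM 4

Put $\nu=N/w^2$. Each cell holds between $\nu/4$ and $4\nu$ sensors. No cell is empty, so $N_c\ge w^2$ and $n\le\nu$.

*Upper bound in (a).* A row of $\mathbf B$ has at most $m=N/k$ sensors. Following the strip method of [22], cut the square into $O(\sqrt m)$ strips of height at most $h=\lceil w/\sqrt m\rceil$ cells. Sweep the strips in turn, make a detour of $O(h)$ hops for each sensor, and finish at the sink. This takes $O(w\sqrt m+m)$ hops. Traversing a spanning tree takes at most $2N_c$ hops. The shorter route has length $O(t^*)$.

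*Lower bound in (a).* Let the walks have lengths $t_1,\dots,t_M$. Each CH is visited by at least $\tau_{\min}\min\{n/2,k\}/2$ walks. By Lemma 3,
$$\sum_it_i=\Omega\big(kL\min\{N_c,N/k\}\big).\tag{15}$$
If $\nu>k$, then $w\sqrt{N/k}<N/k$, and (15) suffices.

Otherwise, let $a\ge1$ be the least power of two with $a^2\nu\ge k$. Cut the square into $Q=(w/a)^2\ge N/(4k)$ boxes of side $a/w$. Each holds at least $k/4$ sensors, so it is visited by at least $\tau_{\min}k/8$ walks. If walk $i$ meets $p_i$ boxes, then
$$\sum_ip_i\ge\tau_{\min}kQ/8,\qquad8M\le\tau_{\min}kQ/16.\tag{16}$$
The second inequality holds for large $N/k$, by Lemma 3 and $M\le AkL$.

Any $\lceil a/5\rceil$ consecutive CHs on a walk have Euclidean diameter less than $a/w$, so they meet at most four boxes. Hence $p_i\le20t_i/a+4$. By (16),
$$\sum_it_i\ge\tau_{\min}kQa/320=\Omega\big(kLw\sqrt{N/k}\big).$$
Together with (15), this gives total length $\Omega(kLt^*)$. Dividing by $M\le AkL$ completes (a).

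*Part (b).* If $\nu>k$, then $t^*\ge w^2$ and (a) applies. Otherwise, let $\xi_i$ be the greatest Euclidean distance of walk $i$ from its start. Then $p_i\le(2\xi_i\sqrt Q+2)^2\le8Q\xi_i^2+8$. When the matrix is admissible, (16) gives $\sum_i\xi_i^2\ge\tau_{\min}k/128=\Omega(M)$. Hence $\mathbb E\sum_i\xi_i^2=\Omega(M)$.

For a finite stationary reversible chain $(Y_s)$ and a real function $f$, [23, Lemma 5.1] states that
$$\mathbb E\max_{0\le s\le t}\big(f(Y_s)-f(Y_0)\big)^2\le100\,t\,\mathbb E\big(f(Y_1)-f(Y_0)\big)^2.$$
All degrees in $G$ lie between $N_c/(2w^2)$ and $242N_c/w^2$, so the uniform distribution is at most 484 times the stationary one. Applying the inequality to both coordinates gives $\mathbb E\sum_i\xi_i^2=O(Mt/w^2)$. Thus $t=\Omega(w^2)$.

*Part (c).* Use the tree of dyadic squares, with the CHs of each cell as that cell's children. Each square is operated by a CH inside it, and the whole square by the sink.

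There are $w^2/4^i$ squares with a side of $2^i$ cells. Each holds at most $4^{i+1}\nu$ sensors and is $O(2^i)$ hops from its parent. By (6) and concavity, the number of transmissions is
$$O\Big(N_c\varphi(n)+w^2\sum_{i\ge0}2^{-i}\varphi(4^i\nu)\Big).$$

If $\nu\ge k$, then $\varphi(4^i\nu)\le(1+2i)\varphi(\nu)$. The second term is then $O(w^2\varphi(\nu))=O(N_c\varphi(n))$, because $\varphi(s)/s$ is nonincreasing.

If $\nu<k$, let $i_0$ be least with $4^{i_0}\nu\ge k$. The summands equal $2^i\nu$ for $i<i_0$, and are at most $2^{-i}k(3+2(i-i_0))$ for $i\ge i_0$. The second term is then $O(w^2\sqrt{k\nu})=O(w\sqrt{Nk})$.

For $n>k$ we have $\nu>k$ and $t^*=N_c$, so the total is $O(kt^*(1+\ln(n/k)))$. For $n\le k$ we have $N/k+w\sqrt{N/k}\le2N_c$, so the total is $O(N+w\sqrt{Nk})=O(kt^*)$. ∎

## REFERENCES

[1] X. Li, X. Tao, and G. Mao, "Unbalanced expander based compressive data gathering in clustered wireless sensor networks," *IEEE Access*, vol. 5, pp. 7553–7566, 2017.

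[2] C. Luo, F. Wu, J. Sun, and C. W. Chen, "Compressive data gathering for large-scale wireless sensor networks," in *Proc. MobiCom*, 2009.

[3] L. Xiang, J. Luo, and A. Vasilakos, "Compressed data aggregation for energy efficient wireless sensor networks," in *Proc. SECON*, 2011.

[4] R. Xie and X. Jia, "Transmission-efficient clustering method for wireless sensor networks using compressive sensing," *IEEE Trans. Parallel Distrib. Syst.*, vol. 25, no. 3, 2014.

[5] X. Xu, R. Ansari, A. Khokhar, and A. V. Vasilakos, "Hierarchical data aggregation using compressive sensing (HDACS) in WSNs," *ACM Trans. Sensor Netw.*, vol. 11, no. 3, 2015.

[6] D. Ebrahimi and C. Assi, "Compressive data gathering using random projection for energy efficient wireless sensor networks," *Ad Hoc Netw.*, vol. 16, 2014.

[7] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," in *Proc. Allerton Conf.*, 2008.

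[8] W. Xu, E. Mallada, and A. Tang, "Compressive sensing over graphs," in *Proc. INFOCOM*, 2011.

[9] H. Zheng, F. Yang, X. Tian, X. Gan, X. Wang, and S. Xiao, "Data gathering with compressive sensing in wireless sensor networks: A random walk based approach," *IEEE Trans. Parallel Distrib. Syst.*, vol. 26, no. 1, 2015.

[10] X. Li, X. Tao, and Z. Chen, "Spatio-temporal compressive sensing-based data gathering in wireless sensor networks," *IEEE Wireless Commun. Lett.*, vol. 7, no. 2, 2018.

[11] D. A. Spielman, "Linear-time encodable and decodable error-correcting codes," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

[12] T. Christiani, R. Pagh, and M. Thorup, "From independence to expansion and back again," in *Proc. STOC*, 2015.

[13] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, vol. 26, no. 6, 2010.

[14] P. Klein, S. Plotkin, and S. Rao, "Excluded minors, network decomposition, and multicommodity flow," in *Proc. STOC*, 1993.

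[15] S. Rao, "Small distortion and volume preserving embeddings for planar and Euclidean metrics," in *Proc. SoCG*, 1999.

[16] Y. Bartal, "Probabilistic approximation of metric spaces and its algorithmic applications," in *Proc. FOCS*, 1996.

[17] A. Biniaz, "Plane hop spanners for unit disk graphs: Simpler and better," *Comput. Geom.*, vol. 89, 2020.

[18] J. Radhakrishnan and A. Ta-Shma, "Bounds for dispersers, extractors, and depth-two superconcentrators," *SIAM J. Discrete Math.*, vol. 13, no. 1, 2000.

[19] A. Gupta, J. Kleinberg, A. Kumar, R. Rastogi, and B. Yener, "Provisioning a virtual private network: A network design problem for multicommodity flow," in *Proc. STOC*, 2001.

[20] M. X. Goemans and D. P. Williamson, "A general approximation technique for constrained forest problems," *SIAM J. Comput.*, vol. 24, no. 2, 1995.

[21] A. Goel and I. Post, "One tree suffices: A simultaneous $O(1)$-approximation for single-sink buy-at-bulk," *Theory Comput.*, vol. 8, 2012.

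[22] L. Few, "The shortest path and the shortest road through $n$ points," *Mathematika*, vol. 2, 1955.

[23] A. Naor, Y. Peres, O. Schramm, and S. Sheffield, "Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces," *Duke Math. J.*, vol. 134, no. 1, 2006. Numbering follows arXiv:math/0410422.
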